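# Nearly Tight Best-of-All-Worlds Bounds for Online Learning with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning with a feedback graph when stochastic losses are subject to an unknown amount $C$ of adversarial corruption. Erez and Koren (2021) bounded the regret in terms of the clique covering number, and later work replaced it by the independence number. These bounds can exceed the optimal regret by polynomial factors. We determine the optimal regret, in a local minimax sense and up to logarithmic factors, as an explicit function of the graph, the gaps, the corruption level and the horizon. The result covers every directed graph with self-loops, and one algorithm attains it without knowing the gaps or $C$. The dependence on the corruption can be $C^{2/3}$ over a long range before it becomes $\sqrt C$. The main tools are a rule that moves the least possible probability mass to informative arms, and a covering lemma showing that only large, expensive independent sets can obstruct this rule.

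## 1 Introduction

In online learning with a feedback graph (Mannor and Shamir, 2011), a learner plays one of $N$ arms in each of $T$ rounds. It then sees the losses of that arm and of its neighbors in a known graph $G$. The losses may be i.i.d., adversarial, or i.i.d. with total corruption $C$. A *best-of-all-worlds* algorithm handles all three regimes without being told which one it faces.

Erez and Koren (2021) gave the first such algorithm for undirected graphs. Their main theorem bounds the pseudo-regret by

$$O\Big(\log^2(NT)\min\Big\{\sqrt{\theta T},\ \log^2(NT)\,Z_\theta\log T+\sqrt{CZ_\theta\log T}\Big\}\Big).$$

Here $\theta$ is the clique covering number, and $Z_\theta$ sums the inverse of the smallest positive gap in each clique of the cover. They asked whether the independence number $\alpha$ can replace $\theta$. This was answered by Rouyer et al. (2022), Ito et al. (2022) and Dann et al. (2023). The sharpest bound of this form that we know is due to Ito et al. (2024). Apart from a refinement of the factor $\log T$, it reads

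$$O\Big(\min\Big\{\sqrt{\alpha' T},\ \frac{\alpha'\log T}{\Delta_{\min}}+\sqrt{\frac{C\alpha'\log T}{\Delta_{\min}}}\Big\}\Big),\qquad \alpha'=\alpha\log(eN/\alpha).$$

However, $\alpha$ does not determine the regret, because a large independent set is easy to learn if a cheap arm observes all of it. This effect is understood at the two extremes, through two different algorithms: Marinov et al. (2022) treat stochastic losses, and Kocák and Carpentier (2023) treat adversarial ones. Our goal is to find the optimal regret at every corruption level and to attain it with a single algorithm.

### 1.1 Our contributions

Fix a scale $\epsilon\in[\Delta_{\min},1]$ and an independent set $A$ of arms with gaps at most $\epsilon$. Section 3 assigns to $A$ a *price* $\kappa\in[1,|A|]$, which measures the cost of observing a random member of $A$. Put $z=\kappa/\epsilon$, $\bar z=|A|/\epsilon$ and $C_\epsilon=\min\{C,\epsilon T\}$.

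**Theorem (main, informal).** *There is an algorithm, oblivious to the gaps and to $C$, whose expected regret is $\widetilde O(\Phi)$, where*

$$\Phi=\sup_{\epsilon,A}\ \min\Big\{\epsilon T,\ z+\min\big\{\sqrt{\bar zC_\epsilon},\ z^{1/3}C_\epsilon^{2/3}\big\}\Big\}.$$

*Conversely, if the gaps are at most $1/4$, every algorithm has pseudo-regret $\Omega(\Phi)$ on a local modification of the instance whose own value of $\Phi$ is no larger.*

For example, take a star in which all suboptimal arms have gap $\Delta$. For $T\ge(C+1/\Delta)/\Delta$,

$$\Phi\asymp\frac1\Delta+\min\Big\{\frac{C^{2/3}}{\Delta^{1/3}},\ \sqrt{\frac{NC}{\Delta}}\Big\},$$

whereas the gap-dependent bounds above give $N/\Delta+\sqrt{NC/\Delta}$. With $\Delta=1/N$, $C=N^2$ and $T=N^4$, we obtain $\widetilde O(N^{5/3})$. Every earlier bound we know is at least of order $N^2$ there. This includes the minimax rate, bounds additive in $C$, and the domination-based bounds for weakly observable graphs.

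On undirected graphs the same algorithm also improves every term in the bound of Erez and Koren. It uses independent sets in place of cliques, has fewer logarithmic factors, and needs no clique cover as input. Our upper bounds also hold with high probability, for the realized regret against an adaptive adversary.

We do not settle the logarithmic factors: our upper and lower bounds differ by $O(\log^5(NT))$. Where the pseudo-regret bound of Ito et al. (2024) is already of order $\Phi$, it is better than ours by logarithmic factors. Part of this loss is unavoidable. An algorithm with expected regret $\widetilde O(\sqrt T)$ against adaptive adversaries cannot have stochastic regret $O(\log^\beta T)$ with $\beta<2$, even for two-armed bandits (Auer and Chiang, 2016). We have not optimized constants.

### 1.2 Overview of main ideas and techniques

The algorithm guesses a regret budget $R$, and doubles it whenever it cannot certify that its regret is $\widetilde O(R)$. For a fixed budget it runs exponential weights in epochs of doubling length. Arm $i$ has a *slack* $S_i$, equal to $R$ plus a fraction of the negative regret earned against $i$ in the previous epoch. Its learning rate is inversely proportional to $S_i$. The slack pays for slow learning about a bad arm, and it also estimates that arm's gap.

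The difficulty is deciding how much extra exploration to place on informative arms. Such exploration reduces variance, but its cost is known only through estimates, and corruption can make a cheap arm temporarily expensive. The right amount depends on $C$.

If the exploration has total mass $\xi$, corruption changes its cost by at most $2\xi C$. We therefore *minimize $\xi$*, subject to the variance and the estimated cost fitting within the budget. This is a convex program that does not involve $C$. Whenever some feasible solution has mass $O(R/(R+C))$, so does the minimizer.

It remains to show that such a solution exists once $R$ exceeds $\Phi$ by a polylogarithmic factor. We prove that either most of the variance comes from arms with a cheap dominating set, or one can sample an independent set that is both large and expensive. Sets of the second kind are the ones that give our lower bound.

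### 1.3 Additional related work

Worst-case rates in terms of $\alpha$ were studied by Alon et al. (2015) and Eldowa et al. (2023). Covering programs for stochastic losses go back to Buccapatnam et al. (2014) and Wu et al. (2015). Rouyer et al. (2022) obtain per-arm gap dependence together with adversarial robustness, but give no corruption bound. The corruption model is due to Lykouris et al. (2018), and Lu et al. (2021) give a bound for graphs that is linear in $C$.

Several of our ingredients are borrowed:

- Paying for rare observations with negative regret appears in Dani and Hayes (2006), Bubeck and Slivkins (2012), and Auer and Chiang (2016).
- Arm-dependent learning rates follow Gaillard et al. (2014) and Bubeck et al. (2017). Our estimator uses implicit exploration (Kocák et al., 2014) and an Exp3.P-type bonus (Auer et al., 2002).
- Estimating gaps from the previous epoch alone comes from Gupta et al. (2019).
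- Choosing exploration by optimization appears in Lattimore and Szepesvári (2020) and Lee et al. (2021).
- Kocák and Carpentier (2023) group arms dyadically and explore each group from inside or from outside.
- Our lower bound combines the information constraints of Marinov et al. (2022) and Kocák and Carpentier (2023) with the use of corruption to shrink gaps, as in Ito (2021).

## 2 Preliminaries

There are $N\ge2$ arms and a known horizon $T\ge2$. In round $t$ the learner draws $I_t\sim p_t$ and suffers loss $\ell_{t,I_t}$, where $\ell_t\in[0,1]^N$.

**Feedback model:** The graph $G$ is known, may be directed, and has all self-loops. Playing $j$ reveals $\ell_{t,i}$ for every $i$ in the out-neighborhood $\mathcal N(j)$. A set is *independent* if no edge, in either direction, joins two distinct members.

**Assumption on losses:** In round $t$ a vector $\tilde\ell_t\in[0,1]^N$ is drawn, independently of the past, from a fixed distribution with mean $\mu$. An adversary who sees the past and $\tilde\ell_t$, but not $I_t$, replaces it by $\ell_t$. The best arm $i^\star$ of $\mu$ is unique. We write $\Delta_i=\mu_i-\mu_{i^\star}$ and $\Delta_{\min}=\min_{i\ne i^\star}\Delta_i$. Let $\mu_t$ be the conditional mean of $\ell_t$ given rounds $1,\dots,t-1$, and define

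$$C=\mathbb E\sum_{t=1}^T\|\ell_t-\tilde\ell_t\|_\infty,\qquad \widehat C=\sum_{t=1}^T\|\mu_t-\mu\|_\infty .$$

Then $\widehat C\le T$ and, by Jensen's inequality, $\mathbb E\widehat C\le C$. Every adversarial environment fits this model with $C\le T$, for any choice of $\mu$.

**Regret:** The realized regret is $\mathrm{Reg}_T=\max_i\sum_t(\ell_{t,I_t}-\ell_{t,i})$. The pseudo-regret $\max_i\mathbb E\sum_t(\ell_{t,I_t}-\ell_{t,i})$ is at most $\mathbb E\,\mathrm{Reg}_T$.

**Additional notation:** For $v\in\mathbb R_+^N$ let $v(A)=\sum_{i\in A}v_i$. Let $v[i]=\sum_{j:\,i\in\mathcal N(j)}v_j$ be the mass that observes $i$, and let $\mathcal N(H)=\bigcup_{j\in H}\mathcal N(j)$. We fix $\delta\in(0,1)$ and set $L=\ln(5NT/\delta)$. Finally,

$$Z=\max_{A\text{ independent}}\ \sum_{i\in A\setminus\{i^\star\}}\frac1{\Delta_i}.$$

An independent set meets each clique at most once, so $Z\le Z_\theta$ and $\alpha\le\theta$. Since $Z\ge1/\Delta_{\min}$, every independent set $A$ satisfies

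$$\sum_{i\in A}\frac1{\max\{\Delta_i,\Delta_{\min}\}}\le2Z.\tag{1}$$

## 3 The Price of an Independent Set

This section defines $\Phi$ and proves the graph-theoretic facts used in the analysis.

### 3.1 Prices and the complexity of an instance

Given costs $w\in[1,\infty)^N$, the *price* of a nonempty independent set $A$ is

$$\kappa_w(A)=\min_{j:\ \mathcal N(j)\cap A\ne\emptyset}\ \frac{w_j\,|A|}{|\mathcal N(j)\cap A|}.$$

For $\epsilon\in[\Delta_{\min},1]$ let $V_\epsilon=\{i:\Delta_i\le\epsilon\}$ and $w^\epsilon_j=\max\{1,\Delta_j/\epsilon\}$. For a nonempty independent $A\subseteq V_\epsilon$ write $\kappa=\kappa_{w^\epsilon}(A)$, and note that $1\le\kappa\le|A|$. With $z=\kappa/\epsilon$, $\bar z=|A|/\epsilon$ and $C_\epsilon=\min\{C,\epsilon T\}$, define

$$\phi(\epsilon,A)=\min\Big\{\epsilon T,\ z+\min\big\{\sqrt{\bar zC_\epsilon},\,z^{1/3}C_\epsilon^{2/3}\big\}\Big\},\qquad \Phi(\Delta,C,T)=\sup_{\epsilon,A}\phi(\epsilon,A).$$

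**Lemma 1.** *The function $\Phi$ is nondecreasing in $C$, and $\Phi(\Delta,\lambda C,T)\le\lambda\Phi(\Delta,C,T)$ for $\lambda\ge1$. Moreover,*
$$1\le\Phi\le2\min\{\sqrt{\alpha T},\ Z+\sqrt{CZ}\}.$$

*Proof.* The first two claims hold for each $\phi(\epsilon,A)$, and taking $\epsilon=1$ gives $\Phi\ge1$. Next, $\phi\le\min\{\epsilon T,\bar z\}+\sqrt{\bar z\epsilon T}\le2\sqrt{|A|T}$. Also $\phi\le\bar z+\sqrt{\bar zC}$, and $\bar z\le2Z$ by (1). ∎

### 3.2 Dominating the arms of high variance

Fix costs $w$ and numbers $m\ge k>0$. Call a nonempty set $Q$ of arms *$(m,k)$-easy* if every nonempty independent $A\subseteq Q$ has $|A|\le m$ or $\kappa_w(A)\le k$. Applying this to a singleton shows that $m\ge1$.

**Lemma 2.** *Let $Q$ be $(m,k)$-easy. Let $y\in\mathbb R_+^N$ be supported on $Q$, with $y[i]\le1$ whenever $y_i>0$. Then some $H\subseteq[N]$ satisfies*
$$w(H)\le32k\ln(1+N),\qquad y\big([N]\setminus\mathcal N(H)\big)\le48m\ln N .$$

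*Proof.* Choose $H$ to minimize
$$\frac{w(H)}{32k}+\ln\Big(1+y\big([N]\setminus\mathcal N(H)\big)\Big).$$
Each $y_i$ is at most 1, so comparison with the empty set gives the first claim.

Let $y'$ be the restriction of $y$ to $[N]\setminus\mathcal N(H)$, with total mass $Y$. Suppose that $Y>48m\ln N$, so in particular $Y>4$. Comparison with $H\cup\{j\}$ gives, for every $j$,
$$\frac{w_j}{32k}\ge\ln\frac{1+Y}{1+Y-y'(\mathcal N(j))}\ge\frac{y'(\mathcal N(j))}{2Y}.$$

Mark each arm $i$ independently with probability $y'_i/2$. Let $A$ consist of the marked arms that are observed by no other marked arm. Then $A$ is independent. A union bound gives $\Pr(i\in A)\ge y'_i/4$, so $\mathbb E|A|\ge Y/4$.

The number $X_j$ of marked arms in $\mathcal N(j)$ satisfies $\mathbb Ee^{X_j}\le e^{y'(\mathcal N(j))}$. Hence, with probability at least $1-N^{-2}$, we have $X_j\le y'(\mathcal N(j))+3\ln N$ for all $j$. The complementary event contributes at most $1/N$ to $\mathbb E|A|$. So some outcome satisfies these $N$ inequalities and has $|A|\ge Y/8>m$. For that outcome,
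$$\frac1{\kappa_w(A)}=\max_j\frac{|\mathcal N(j)\cap A|}{w_j|A|}\le\frac8Y\Big(\frac Y{16k}+3\ln N\Big)<\frac1{2k}+\frac1{2m}\le\frac1k .$$
This contradicts the assumption on $Q$. ∎

**Lemma 3.** *Let $Q$ be $(m,k)$-easy and let $q$ be a probability vector. Then some $H\subseteq[N]$ satisfies*
$$w(H)\le64kL^2,\qquad \sum_{i\in Q\setminus\mathcal N(H)}\frac{q_i}{q[i]+1/(5T)}\le200mL^2 .$$

*Proof.* Arms with $q[i]\le1/(5NT)$ contribute at most 1 to the sum. The other arms of $Q$ lie in at most $\lceil\log_2(5NT)\rceil\le2L$ classes $\{i\in Q:h/2<q[i]\le h\}$, where $h=1,\frac12,\frac14,\dots$. For each class, apply Lemma 2 with $y_i=q_i/h$ on the class and $y_i=0$ elsewhere. On the class, $q_i/q[i]\le2y_i$. Let $H$ be the union of the resulting sets. Then $w(H)\le64kL^2$, and the sum is at most $1+192mL^2$. ∎

For undirected graphs we also use a standard weighted form of the Caro–Wei argument.

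**Lemma 4.** *If $G$ is undirected, $q$ is positive and $v\ge0$, then $\sum_iv_iq_i/q[i]\le\max_{A\text{ independent}}v(A)$.*

*Proof.* Give each arm $i$ an independent exponential clock of rate $q_i$. The arms that ring first in their own neighborhoods form an independent set. It contains $i$ with probability $q_i/q[i]$. ∎

## 4 Algorithm and Main Result

Algorithm 1 proceeds in *runs*, each with a budget $R$, and each run is divided into *epochs*. An epoch has a length $n$, slacks $S_i\ge R$, learning rates $\eta_i=L/S_i$, and a *leader* $a$ of smallest slack. Given the current distribution $q$, the exploration vector $x$ solves the convex program

$$\begin{aligned}&\text{minimize }\ \xi\quad\text{over }\ x\in\mathbb R_+^N,\ \ \|x\|_1\le\xi\le\tfrac12,\\ &\text{subject to }\ nF(x)+x\cdot S\le R+\xi\,q\cdot S,\qquad\text{where } F(x)=\sum_{i\ne a}\frac{2\eta_iq_i}{q[i]+x[i]+\eta_i}.\end{aligned}\tag{2}$$

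After playing $I\sim p=(1-\|x\|_1)q+x$, the algorithm computes the following quantities. We omit the index $t$.

$$\begin{gathered}\hat d_i=(1-q_i)\frac{\ell_i\,\mathbb I\{i\in\mathcal N(I)\}}{p[i]+\eta_i}-\mathbb I\{I\ne i\}\frac{q_I\ell_I}{p_I},\qquad b_i=\frac{(1-q_i)\eta_i}{p[i]+\eta_i},\\ \beta=q\cdot b,\qquad \hat e=\Big(1-\frac{q_I}{p_I}\Big)\ell_I,\qquad u=1-p_a .\end{gathered}\tag{3}$$

Here $\hat d_i$ estimates $\ell_i-q\cdot\ell$, and $b_i$ controls its bias and variance. The quantity $\hat e$ estimates the exploration cost $(p-q)\cdot\ell$.

> **Algorithm 1: Exponential weights with least exploration**
>
> **Input:** $G$, $T$, $\delta$. Stop as soon as $T$ rounds have been played.
>
> Perform a run for each of $R=2^{12}L,\ 2^{13}L,\dots$ in turn, moving to the next one when the current run aborts. A run sets $S_i=R$ for all $i$ and then performs the following epoch for $n=1,2,4,\dots$
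>
> 1. Set $\eta_i=L/S_i$ and $W_i=1$ for all $i$, and pick $a\in\arg\min_iS_i$.
> 2. Repeat $n$ times:
>    - Set $q_i=\eta_iW_i/\sum_j\eta_jW_j$.
>    - Solve (2). If it is infeasible, abort without playing.
>    - Play $I\sim p=(1-\|x\|_1)q+x$ and compute (3).
>    - Update $W_i\leftarrow W_i\exp\big(-\eta_i(\hat d_i-22b_i+32\beta)\big)$.
>    - Abort if $\sum_t(\beta_t+Lu_t/R)>3R$ or $\sum_t\hat e_t>60R$.
> 3. Set $S_i\leftarrow R+\frac14\max\big\{0,\sum_t(\hat d_{t,i}-4b_{t,i})\big\}$.
>
> All sums over $t$ range over the rounds played in the current epoch.

Since $F\le2$ and $n\le T$, the point $x=0$, $\xi=0$ is feasible when $R\ge2T$. Every round is therefore eventually played.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T=O\big(L^4\log T\cdot\Phi(\Delta,\widehat C,T)\big).$$
*If $G$ is undirected, then on the same event*
$$\mathrm{Reg}_T=O\Big(\log T\cdot\min\Big\{\sqrt{L\alpha T},\ LZ+\sqrt{L\widehat CZ}\Big\}\Big).$$
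*For $\delta=1/T$, both bounds hold for $\mathbb E\,\mathrm{Reg}_T$ with $C$ in place of $\widehat C$. All implied constants are absolute.*

A lower bound must leave the best arm uncertain, since a learner could otherwise just play it. For $\epsilon\ge\Delta_{\min}$ and $i\in V_\epsilon$, define the gap vector
$$\Delta^{\epsilon,i}_i=0,\qquad \Delta^{\epsilon,i}_j=\max\{\Delta_j,\epsilon\}\quad(j\ne i).$$
This changes only the gaps of arms in $V_\epsilon$. The choice $\epsilon=\Delta_{\min}$, $i=i^\star$ gives $\Delta$ itself.

**Theorem 2.** *Fix $G$, $T$, $C\ge0$ and a gap vector $\Delta\in[0,\frac14]^N$. Let $\mathcal P$ be the class of environments with corruption at most $C$ whose gap vector is $\Delta^{\epsilon,i}$ for some $\epsilon\in[\Delta_{\min},\frac14]$ and $i\in V_\epsilon$.*

1. *Each of these gap vectors satisfies $\Phi(\Delta^{\epsilon,i},C,T)\le\Phi(\Delta,C,T)$.*
2. *Every algorithm, even one that knows $\Delta$ and $C$, has pseudo-regret at least $c\,\Phi(\Delta,C,T)$ on some environment in $\mathcal P$. Here $c>0$ is an absolute constant.*

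Thus Algorithm 1 is minimax optimal up to a factor $O(\log^5(NT))$ on all of these classes simultaneously. Theorem 2 is proved in Appendix B.

## 5 Proof of Theorem 1

Consider any initial segment of the rounds played in an epoch. With sums taken over that segment, put
$$B_i=\sum b_{t,i},\qquad B=\sum\beta_t,\qquad U=\sum u_t,\qquad \widehat E=\sum\hat e_t,$$
$$\widehat D_i=\sum(\hat d_{t,i}-4b_{t,i}),\qquad D_i=\sum(\mu_{t,i}-q_t\cdot\mu_t),\qquad D^\ell_i=\sum(\ell_{t,i}-q_t\cdot\ell_t).$$
Each of $\beta_t,u_t,\hat e_t$ is at most 1. The abort rules therefore ensure that, even in a round that triggers an abort,
$$B+LU/R\le4R,\qquad \widehat E\le61R.\tag{4}$$

**Lemma 5.** *With probability at least $1-\delta$, the following hold for every initial segment of every epoch and for every arm $i$:*
$$\widehat D_i\ge18B_i-32B-S_i,\tag{5}$$
$$D_i-9B_i-S_i\le\widehat D_i\le\min\{D_i,D_i^\ell\}+S_i,\tag{6}$$
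$$\widehat E\le\sum(p_t-q_t)\cdot\mu_t+2LU/R+R,\tag{7}$$
$$\sum(\ell_{t,I_t}-q_t\cdot\ell_t)\le\widehat E+6LU/R+R.\tag{8}$$

The proof is in Appendix A. From now on we fix an outcome in this event. The remaining argument is deterministic, so it does not matter that $\widehat C$ depends on the whole trajectory.

For a budget $R$ let
$$M=R+\widehat C,\qquad \xi^\star=\frac R{2^{10}M}.$$
Call a pair $(n,S)$ *calibrated* if $n\le T$ and, for all $i$,
$$R\le S_i\le\tfrac14n\Delta_i+2M,\qquad n\Delta_i\le20S_i+640M.\tag{9}$$
Call $R$ *sufficient* if both of the following hold:

- **(S1)** $R^2\ge2^{12}L\min\{T,M/\Delta_{\min}\}$.
- **(S2)** For every calibrated $(n,S)$, every $a\in\arg\min_iS_i$ and every positive probability vector $q$, program (2) has a feasible point with $\xi\le\xi^\star$.

The theorem follows from three lemmas.

**Lemma 6.** *During a run with budget $R$, the regret against each arm is at most $216R(1+\log_2T)$.*

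**Lemma 7.** *A run with a sufficient budget never aborts.*

**Lemma 8.** *Let $\widehat\Phi=\Phi(\Delta,\widehat C,T)$.*

*(a) If $\widehat\Phi<T$, every budget $R\ge2^{35}L^4\widehat\Phi$ is sufficient.*

*(b) If $G$ is undirected, every budget with $R^2\ge2^{12}L\min\{\alpha T,MZ\}$ is sufficient.*

*Proof of Theorem 1.* Suppose all budgets $R\ge R^\star$ are sufficient. By Lemma 7, the last budget used is at most $\max\{2^{12}L,2R^\star\}$. Summing Lemma 6 over the doubling budgets gives
$$\mathrm{Reg}_T=O\big((L+R^\star)\log T\big).$$

The first bound is trivial if $\widehat\Phi\ge T$. Otherwise it follows from Lemma 8(a) and $\widehat\Phi\ge1$.

For undirected graphs, Lemma 8(b) permits
$$R^\star=\min\Big\{2^6\sqrt{L\alpha T},\ 2^{12}LZ+2^6\sqrt{L\widehat CZ}\Big\}.$$
If $T\ge L$ then $L\le R^\star$, and if $T<L$ then $\mathrm{Reg}_T\le T\le R^\star$. This gives the second bound.

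For $\delta=1/T$, the failure event adds at most 1 to the expected regret. If $C>0$, Lemma 1 gives $\widehat\Phi\le(1+\widehat C/C)\Phi(\Delta,C,T)$, so $\mathbb E\widehat\Phi\le2\Phi(\Delta,C,T)$. If $C=0$, then $\widehat C=0$ almost surely. The second bound passes to expectations by concavity. ∎

**Bounding the regret of a run:** The slack spent in one epoch was earned in the previous one.

*Proof of Lemma 6.* Fix an arm $i$ and an epoch, possibly incomplete. By (4) and (8), $\sum(\ell_{t,I_t}-q_t\cdot\ell_t)\le86R$. By (4) and (5), the negative part of $\widehat D_i$ is at most $128R+S_i$. So (6) gives
$$-D_i^\ell\le S_i-\widehat D_i\le128R+2S_i-(\widehat D_i)_+ .$$
Now $S_i=R+\frac14(\widehat D_i^{\rm prev})_+$, where $\widehat D_i^{\rm prev}$ belongs to the previous epoch of the run and is 0 for the first epoch. The regret against $i$ in this epoch is therefore at most
$$216R+\tfrac12(\widehat D_i^{\rm prev})_+-(\widehat D_i)_+ .$$
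Summed over the epochs of the run, the last two terms contribute at most zero. There are at most $1+\log_2T$ nonempty epochs. ∎

**Ruling out an abort:** We show that the slacks remain calibrated, and that calibration keeps both monitored sums below their thresholds.

*Proof of Lemma 7.* The first epoch has $n=1$ and $S_i=R$, so it is calibrated. Assume the current epoch is calibrated. By (S2), program (2) is feasible in each of its rounds, and $\|x_t\|_1\le\xi_t\le\xi^\star$.

Consider the first $\tau\le n$ rounds played, and let $\Gamma=\sum q_t\cdot\Delta$. The definition of $\widehat C$ gives
$$|D_i-(\tau\Delta_i-\Gamma)|\le2\widehat C.\tag{10}$$
By (4)–(6) and (9), $-D_{i^\star}\le128R+2S_{i^\star}\le128R+4M$. Hence $\Gamma\le132M$.

Divide the constraint in (2) by $n$ and sum over the rounds. Writing $F_t$ for the function $F$ in round $t$, and using (9), we get
$$\sum\Big(F_t(x_t)+\frac{x_t\cdot S}n\Big)\le R+\xi^\star\Big(\frac\Gamma4+2M\Big)\le2R.\tag{11}$$
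The second part of (9) then gives $\sum x_t\cdot\Delta\le40R+640M\xi^\star\le41R$.

*The test on $\widehat E$.* In each round, $(p_t-q_t)\cdot\mu_t\le x_t\cdot\Delta+2\xi^\star\|\mu_t-\mu\|_\infty$. These terms sum to at most $42R$. By (4) and (7), $\widehat E\le51R<60R$.

*The test on $B+LU/R$.* If $a=i^\star$, then
$$\Delta_{\min}U\le\sum p_t\cdot\Delta\le\Gamma+41R\le173M.$$
If $a\ne i^\star$, then $S_a\le S_{i^\star}\le2M$, and (9) gives $\Delta_{\min}U\le n\Delta_a\le680M$. In both cases $U\le680\min\{T,M/\Delta_{\min}\}$, so (S1) yields $5LU/R\le R$.

Since $p\ge(q+x)/2$, we have $\sum_{i\ne a}q_ib_i\le F(x)$. For the same reason, $q_ab_a\le2(1-q_a)\eta_a\le4Lu/R$. Together with (11), this gives $B+LU/R\le2R+5LU/R\le3R$. The epoch therefore does not abort.

*The next epoch.* Suppose the epoch is completed and another round remains. The run has played $2n-1$ rounds, so $2n\le T$. Let $S'$ denote the new slacks. By (6), (9) and (10), $\widehat D_i\le\frac54n\Delta_i+4M$. Hence
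$$R\le S_i'\le R+\tfrac5{16}n\Delta_i+M\le\tfrac14(2n)\Delta_i+2M .$$
For the other inequality in (9), add (5) to twice the left inequality of (6):
$$3\widehat D_i\ge2D_i-32B-3S_i\ge\tfrac54n\Delta_i-398M .$$
Since $\widehat D_i\le4S_i'$, we get $2n\Delta_i\le\frac85(12S_i'+398M)\le20S_i'+640M$. Thus $(2n,S')$ is calibrated, which completes the induction. ∎

**Finding a sufficient budget:** We use one consequence of calibration:
$$n\max\{\Delta_i,\Delta_{\min}\}\le20S_i+640M\qquad\text{for all }i\ne a.\tag{12}$$
For $i\ne i^\star$ this is (9). For $i=i^\star\ne a$, apply (9) to $a$ and use $\Delta_{\min}\le\Delta_a$ and $S_a\le S_{i^\star}$.

*Proof of Lemma 8(a).* Let $\Lambda=2^{35}L^4$.

*Step 1: near-optimal arms form an easy set.* Let $\epsilon\in[\Delta_{\min},1]$ satisfy $\epsilon T\ge\min\{T,M\}$. We claim that, for the costs $w^\epsilon$,
$$V_\epsilon\text{ is }(m,k)\text{-easy},\qquad\text{where } m=\frac{4\epsilon R^2}{\Lambda M},\quad k=\frac{mR}M.\tag{13}$$
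Indeed, $\epsilon T>\widehat\Phi$ and $\epsilon T\ge\widehat C$. So every nonempty independent $A\subseteq V_\epsilon$ satisfies
$$z+\min\Big\{\sqrt{\bar z\widehat C},\ z^{1/3}\widehat C^{2/3}\Big\}\le\widehat\Phi\le R/\Lambda .$$
If $\widehat C\le R$ or $z^{1/3}\widehat C^{2/3}\le R/\Lambda$, then $zM^2\le4z\max\{R,\widehat C\}^2\le4R^3/\Lambda$. This says that $\kappa\le k$. Otherwise $\bar zM\le2\bar z\widehat C\le4R^2/\Lambda$, which says that $|A|\le m$.

Now take $\epsilon=\min\{1,\max\{\Delta_{\min},M/T\}\}$. An easy set has $m\ge1$, so
$$R^2\ge\frac{\Lambda M}{4\epsilon}\ge\frac\Lambda4\min\{T,M/\Delta_{\min}\}.$$
This proves (S1).

*Step 2: constructing the exploration vector.* Fix $(n,S)$, $a$ and $q$ as in (S2). If $R\ge2T$, take $x=0$ and $\xi=0$. Otherwise (9) gives $S_i\le7T$, and hence $\eta_i\ge1/(5T)$.

Partition the arms other than $a$ into the sets
$$Q_s=\{i\ne a:s\le S_i<2s\},\qquad s=R,2R,4R,\dots$$
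At most $1+\log_2T\le2L$ of these are nonempty. For each nonempty one, set $\epsilon_s=\min\{1,(40s+640M)/n\}$. By (12), $\epsilon_s\ge\Delta_{\min}$ and $Q_s\subseteq V_{\epsilon_s}$. Since $n\le T$, also $\epsilon_sT\ge\min\{T,M\}$.

So $Q_s$ is $(m_s,k_s)$-easy for the costs $w^{\epsilon_s}$, with $m_s$ and $k_s$ given by (13). Let $H_s$ be the set provided by Lemma 3, and define
$$x=\frac{\xi^\star}{10}\sum_{s:\,H_s\ne\emptyset}\frac{q(Q_s)}{w^{\epsilon_s}(H_s)}\,\mathbf 1_{H_s}.$$
All costs are at least 1, so $\|x\|_1\le\xi^\star$.

*Step 3: the cost.* By (9), every arm $j$ has $S_j\le w_j^{\epsilon_s}(n\epsilon_s/4+2M)\le w_j^{\epsilon_s}(10s+162M)$. Therefore
$$x\cdot S\le\frac{\xi^\star}{10}\sum_sq(Q_s)(10s+162M)\le\xi^\star\,q\cdot S+\frac R2 .$$

*Step 4: the variance.* Each $i\in\mathcal N(H_s)$ has $x[i]\ge\xi^\star q(Q_s)/(10\,w^{\epsilon_s}(H_s))$. By Lemma 3 and the identity $k_s/\xi^\star=2^{10}m_s$,
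$$\sum_{i\in Q_s}\frac{q_i}{q[i]+x[i]+\eta_i}\le200m_sL^2+\frac{640k_sL^2}{\xi^\star}\le2^{20}m_sL^2 .$$
Since $s\ge R$ and $M\ge R$, we have $n\epsilon_s\le680sM/R$, and so $nm_s/s\le2^{12}R/\Lambda$. Using $\eta_i\le L/s$ on $Q_s$,
$$nF(x)\le\sum_s\frac{2nL}s\,2^{20}m_sL^2\le\frac{2^{34}L^4R}\Lambda=\frac R2 .$$
Together with Step 3, this shows that $(x,\xi^\star)$ is feasible, which proves (S2). ∎

*Proof of Lemma 8(b).* Condition (S1) follows from $\alpha\ge1$ and $Z\ge1/\Delta_{\min}$. For $i\ne a$, the bound $S_i\ge R$ and (12) give
$$\frac n{S_i}\le\frac1R\min\Big\{T,\ \frac{660M}{\max\{\Delta_i,\Delta_{\min}\}}\Big\}.$$
By Lemma 4 and (1), $nF(0)\le(2L/R)\min\{\alpha T,1320MZ\}\le R$. So $x=0$, $\xi=0$ is feasible. ∎

## A Proof of Lemma 5 (Concentration)

Let $\mathbb E_t$ denote expectation given rounds $1,\dots,t-1$. Let $\mathbb E_t'$ condition in addition on $\tilde\ell_t$ and $\ell_t$. Under both, $I_t$ has law $p_t$.

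We use a standard inequality. If $X_t\le1$ is adapted, then with probability at least $1-e^{-L}$, for all $\tau$,
$$\sum_{t\le\tau}X_t\le\sum_{t\le\tau}\mathbb E_t[X_t+X_t^2]+L.\tag{14}$$
Indeed, $e^x\le1+x+x^2$ for $x\le1$, so the exponential of the difference of the two sums is a supermartingale, and Ville's inequality applies. The same statement holds with $\mathbb E'_t$.

Fix $t_0\in[T]$ and consider the epoch whose first played round is $t_0$, if there is one. Whether round $t$ belongs to this epoch is determined before round $t$. We set all increments outside it to zero.

**Moments.** We have $q\le2p$, $\eta_i\le2^{-12}$ and $b_i,\beta\in[0,1]$. From (3),
$$-2\le\hat d_i\le1/\eta_i,\qquad \mathbb E'_t\hat d_i=\ell_i-q\cdot\ell-\ell_ib_i .$$
Since $\hat d_i$ is a difference of two nonnegative terms,
$$\mathbb E'_t\hat d_i^{\,2}\le\frac{1-q_i}{p[i]+\eta_i}+\sum_{j\ne i}\frac{q_j^2}{p_j}\le\frac{1-q_i}{p[i]+\eta_i}+2(1-q_i)\le\frac{4b_i}{\eta_i}.$$
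Writing $d_i=\mu_{t,i}-q\cdot\mu_t$, we conclude that $d_i-b_i\le\mathbb E_t\hat d_i\le d_i$ and $\mathbb E_t\hat d_i^{\,2}\le4b_i/\eta_i$.

**Inequality (5).** The weight $W_i$ is multiplied by $e^{X_i}$, where $X_i=-\eta_i(\hat d_i-22b_i+32\beta)\le24\eta_i\le1$. We have
$$\mathbb E_tX_i\le\eta_i(-d_i+23b_i-32\beta),$$
$$\mathbb E_tX_i^2\le8\eta_ib_i+2\eta_i^2(484b_i+1024\beta)\le\eta_i(8.5b_i+0.5\beta).$$
Hence
$$\sum_iW_i\big(\mathbb E_te^{X_i}-1\big)\le\sum_i\eta_iW_i\big(-d_i+31.5(b_i-\beta)\big)=0,$$
because $\eta_iW_i\propto q_i$, $q\cdot d=0$ and $q\cdot b=\beta$. So $\sum_iW_i$ is a nonnegative supermartingale that starts at $N$. With probability at least $1-Ne^{-L}$ it stays below $e^L$. Taking logarithms in $W_i\le e^L$ and dividing by $\eta_i$ gives (5).

**Inequality (6).** For the two upper bounds, apply (14) to $\eta_i\hat d_i$, once with $\mathbb E_t$ and once with $\mathbb E'_t$. For the lower bound, apply it to $-\eta_i\hat d_i$ with $\mathbb E_t$. Then divide by $\eta_i$ and use $L/\eta_i=S_i$.

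**Inequalities (7) and (8).** Since $|p_j-q_j|\le p_j$, we have $|\hat e|\le1$. Also $\mathbb E'_t\hat e=(p-q)\cdot\ell$, and
$$\mathbb E'_t\hat e^2\le\|p-q\|_1\le2\sum_{j\ne a}|p_j-q_j|\le2u .$$
Applying (14) to $(L/R)\hat e$ with $\mathbb E_t$ gives (7).

Under $\mathbb E'_t$, the variable $\ell_I-\hat e=q_I\ell_I/p_I\in[0,2]$ has mean $q\cdot\ell$. Its variance is at most $\mathbb E'_t(\ell_I-\ell_a-\hat e)^2\le2u+4u$. Applying (14) to $(L/R)(\ell_I-\hat e-q\cdot\ell)$ with $\mathbb E'_t$ gives (8).

The total failure probability for this $t_0$ is at most $(4N+2)e^{-L}\le\delta/T$. A union bound over $t_0$ completes the proof. ∎

## B Proof of Theorem 2 (Lower Bound)

**Part 1.** The smallest positive gap of $\Delta^{\epsilon,i}$ is $\epsilon$. At every scale $\epsilon'\ge\epsilon$, the set $V_{\epsilon'}$ and the costs $w^{\epsilon'}$ are the same for $\Delta^{\epsilon,i}$ as for $\Delta$. So $\Phi(\Delta^{\epsilon,i},C,T)$ is a supremum over a subset of the terms that define $\Phi(\Delta,C,T)$.

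**Part 2.** For $\epsilon\ge\frac14$, all arms belong to $V_\epsilon$ and have cost 1, so $\phi(\epsilon,A)\le4\phi(\frac14,A)$. It therefore suffices to fix $\epsilon\in[\Delta_{\min},\frac14]$ and a nonempty independent $A\subseteq V_\epsilon$, and to force pseudo-regret $\Omega(\phi(\epsilon,A))$.

Let $J=A$ if $|A|\ge2$. Otherwise let $J$ consist of any two arms of $V_\epsilon$, which exist because $\epsilon\ge\Delta_{\min}$.

**Lemma 9.** *Suppose $n\in[T]$ and $\sigma\in(0,\epsilon]$ satisfy*
$$n(\epsilon-\sigma)\le C,\qquad \frac{n\sigma^2}{|A|}\le\frac1{400},\qquad \frac{n\sigma^3}{\kappa\epsilon}\le\frac1{400}.$$
*Then every algorithm has pseudo-regret at least $n\sigma/8$ on some environment in $\mathcal P$.*

*Proof.* Write $g_j=\max\{\Delta_j,\epsilon\}$. For $i\in J$, environment $i$ draws independent Bernoulli variables $Y_{t,j}$, with mean $\frac34$ for $j\ne i$ and mean $\frac34-2\sigma$ for $j=i$. Its uncorrupted losses are
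$$\tilde\ell_{t,j}=\tfrac12Y_{t,j}+(g_j-\sigma)\,\mathbb I\{j\ne i\}\in[0,1],$$
which have gap vector $\Delta^{\epsilon,i}$. In rounds $t\le n$, the adversary sets $\ell_{t,j}=\frac12Y_{t,j}$ for every $j\in J$. It changes nothing else. The corruption is $n(\epsilon-\sigma)\le C$, so the environment belongs to $\mathcal P$.

Arm $i$ has the smallest mean in every round. In the first $n$ rounds, the other arms of $J$ have gap $\sigma$, and each $j\notin J$ has gap $g_j\ge\sigma$. In those rounds the map from $Y_t$ to $\ell_t$ does not depend on $i$.

Record the actions and feedback of the first $n$ rounds. Stop the record early, before the feedback, in the first round $t$ for which
$$\sum_{s\le t}g_{I_s}\mathbb I\{I_s\notin J\}>n\sigma .$$
Let $P_i$ be the law of the record in environment $i$. Let $P_0$ be its law under the same map from $Y_t$ to $\ell_t$ when all $Y_{t,j}$ have mean $\frac34$. Let $O_i$ count the recorded observations of arm $i$. We claim that
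$$\frac1{|J|}\sum_{i\in J}O_i\le\frac n{|A|}+\frac{n\sigma}{\kappa\epsilon}.$$
This is trivial if $|A|=1$. Otherwise $J=A$, and playing an arm of $A$ reveals a fraction $1/|A|$ of $A$. By the definition of $\kappa$, playing $j\notin A$ reveals a fraction at most $g_j/(\kappa\epsilon)$. The stopping rule then gives the claim.

The divergence from $\mathrm{Ber}(\frac34)$ to $\mathrm{Ber}(\frac34-2\sigma)$ is at most $(2\sigma)^2/\frac3{16}\le22\sigma^2$. By the chain rule,
$$\frac1{|J|}\sum_{i\in J}\mathrm{KL}(P_0\|P_i)\le22\sigma^2\Big(\frac n{|A|}+\frac{n\sigma}{\kappa\epsilon}\Big)\le\frac18 .$$

Let $\mathcal E_i$ be the event that the record is not stopped early and $i$ is played more than $n/2$ times in it. These events are disjoint. Pinsker's and Jensen's inequalities give
$$\frac1{|J|}\sum_{i\in J}P_i(\mathcal E_i)\le\frac1{|J|}+\frac14\le\frac34 .$$
So some $i$ has $P_i(\mathcal E_i^c)\ge\frac14$. On $\mathcal E_i^c$, the gaps of the arms played in the first $n$ rounds sum to at least $n\sigma/2$. Later rounds contribute nonnegative pseudo-regret. ∎

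**Concluding the proof:** We apply the construction with two choices of parameters.

First take $\sigma=\epsilon$, which uses no corruption. If $\kappa\ge400\epsilon^2$, Lemma 9 with $n=\min\{T,\lfloor\kappa/(400\epsilon^2)\rfloor\}$ gives pseudo-regret at least $\min\{\epsilon T,z\}/6400$. If $\kappa<400\epsilon^2$, choose $i\in J$ that is played in round 1 with probability at most $\frac12$. In environment $i$, that round alone costs at least $\epsilon/2\ge z/800$. This settles the case $C_\epsilon<z$, since then $\phi(\epsilon,A)\le2\min\{\epsilon T,z\}$.

Now suppose $C_\epsilon\ge z$, and take
$$n=\lfloor C_\epsilon/\epsilon\rfloor,\qquad \sigma=\frac\epsilon{20}\min\Big\{\sqrt{\bar z/C_\epsilon},\ (z/C_\epsilon)^{1/3}\Big\}.$$
Then $1\le n\le T$, $\sigma\le\epsilon$ and $C_\epsilon/2\le n\epsilon\le C_\epsilon\le C$. Substituting $|A|=\bar z\epsilon$ and $\kappa=z\epsilon$ verifies the other two conditions of Lemma 9. The pseudo-regret is therefore at least
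$$\frac1{320}\min\big\{\sqrt{\bar zC_\epsilon},\ z^{1/3}C_\epsilon^{2/3}\big\}.$$
This minimum is at least $z$, and hence at least $\phi(\epsilon,A)/2$. ∎
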